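# Uniform approximations to the risk and degrees of freedom of penalized spline additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aerts, Claeskens and Wand (2002) approximated the risk and degrees of freedom of a penalized spline additive model as the smoothing parameters tend to zero with the design held fixed. We obtain approximations that are uniform in the smoothing parameters and allow any number of knots. In every identifiable model, a single computable index bounds the errors made in replacing the smoother matrix, the variance and the degrees of freedom by sums of univariate terms. We then consider random designs with a fixed number of covariates, whose joint density relative to the product of the marginals is bounded away from zero and infinity. For square integrable regression functions, we give a formula for the risk whose relative error tends to zero uniformly over all fits with at most $m=o(n^{1/2})$ univariate degrees of freedom per component. With many quasi-uniform knots and a boundary condition on the functions, the risk can be minimized over this range, to first order, one covariate at a time. The degrees of freedom bounds extend to generalized additive models.

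*Keywords:* Additive model; Concurvity; Degrees of freedom; Optimal smoothing; Random permutation

## 1. Introduction

Penalized splines are a standard way of fitting additive and generalized additive models (Hastie and Tibshirani, 1990; Marx and Eilers, 1998). Each component has its own smoothing parameter, and the fit depends on all of them jointly. In practice one often reasons about each component as though it were a scatterplot smooth. It is natural to ask when this is justified.

Aerts, Claeskens and Wand (2002), hereafter ACW, extended the univariate analysis of Wand (1999) to this setting. They expanded the smoother matrix about the unpenalized fit, and deduced approximations to the risk, the optimal smoothing parameters and the degrees of freedom. These approximations require the smoothing parameters to tend to zero for a fixed design. They therefore describe fits that use almost all of the available degrees of freedom.

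Later theory lets the number of knots grow. For one covariate, Claeskens et al. (2009) identified two regimes, resembling regression splines and smoothing splines respectively. For additive penalized splines, the closest results known to us are those of Yoshida and Naito (2012, 2014). They obtain pointwise bias, variance and normality for smooth functions, $o(n^{1/2})$ equidistant knots and a given sequence of suitably small penalties. Univariate behaviour of the components is also known for smooth backfitting (Mammen et al., 1999) and for two-stage estimators (Horowitz et al., 2006). These results do not approximate the risk of the directly fitted spline as a function of its smoothing parameters, which is what minimizing the risk requires.

Here we give such an approximation. It holds for covariates whose dependence is bounded in the sense of condition (A) below, uniformly over fits with $o(n^{1/2})$ degrees of freedom. The knots may be chosen in any symmetric way from their own covariate, and no smoothness is assumed. The main device is to condition on the order statistics of two covariates. This fixes both univariate smoothers and leaves only a weighted random permutation to be studied.

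Section 2 treats the ordinary additive model, with Result 3 as the main statement. Section 3 covers other penalties and the degrees of freedom of generalized additive models. Derivations are collected in the Appendix.

## 2. Additive models

Consider the model

$$Y_i=\beta_0+\sum_{j=1}^d f_j(x_{ji})+\varepsilon_i,\qquad i=1,\dots,n.$$

Given the design, the errors are uncorrelated with mean zero and variance $\sigma^2>0$. Let $H=I-11^T/n$ be the centring matrix. We also write $f_j$ for the centred vector of values of the $j$th function, and put $f=\sum_jf_j$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The relation $\preceq$ is the positive semidefinite order.

The columns of $X_j$ are the centred values of

$$x,\ \dots,\ x^{p_j},\ (x-\kappa_{j1})_+^{p_j},\ \dots,\ (x-\kappa_{jK_j})_+^{p_j},\qquad p_j\ge1,$$

at the $j$th covariate. The diagonal matrix $D_j$ has $p_j$ zeros followed by $K_j$ ones. With $X=[X_1\cdots X_d]$ and $A=\operatorname{blockdiag}(\alpha_jD_j)$, the additive and univariate smoother matrices are

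$$G=X(X^TX+A)^{-1}X^T,\qquad S_j=X_j(X_j^TX_j+\alpha_jD_j)^{-1}X_j^T.$$

The eigenvectors of $S_j$ do not depend on $\alpha_j$. Each eigenvalue is $1$, $0$ or of the form $\mu/(\mu+\alpha_j)$ with $\mu>0$. This description defines $S_j$ for all $\alpha_j\in[0,\infty]$, including rank deficient cases.

The component fits $g_j=G_jY$ solve

$$g_j=S_j\Big(Y-\sum_{k\ne j}g_k\Big),\qquad j=1,\dots,d, \tag{1}$$

and $G=\sum_jG_j$ (Buja et al., 1989). We call the model *identifiable* if (1) has a unique solution, as it does when $X^TX+A$ is invertible. The smoother matrix of the model without covariate $j$ is $S_{[-j]}$.

Our approximations are governed by the *overlap*

$$\omega=\sum_{j\ne k}\operatorname{tr}(S_jS_k),$$

where the sum is over ordered pairs.

**Result 1.** *For any design, knots and smoothing parameters for which the model is identifiable,*

$$\Big\|G-\sum_jS_j\Big\|_F\le\|G\|\,\omega^{1/2}\le\omega^{1/2},\qquad \Big|\operatorname{tr}(G^2)-\sum_j\operatorname{tr}(S_j^2)\Big|\le\omega. \tag{2}$$

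*The same holds when (1) is formed from any symmetric matrices $S_j$ with eigenvalues in $[0,1]$.*

No inverse eigenvalue appears in (2), so the bounds survive arbitrarily severe concurvity. The first bound is an equality for unpenalized fits. The constant in the second is attained in the limit $s\to0$ by $S_1=S_2=s\,uu^T$ with $|u|=1$, for which $G=2s(1+s)^{-1}uu^T$.

Result 1 also contains the expansion of ACW. Suppose that $X$ has full column rank, and let $G_0$ be the unpenalized hat matrix. Their matrices $\tilde B_j$ satisfy

$$B:=\sum_j\alpha_j\tilde B_j=X(X^TX)^{-1}A(X^TX)^{-1}X^T.$$

A QR decomposition of $X$ gives $G_0-G=B(I+B)^{-1}$. This is the additive smoother formed from the matrices $\Omega_j=\alpha_j\tilde B_j(I+\alpha_j\tilde B_j)^{-1}$. Hence, for every finite $\alpha$,

$$\Big\|G-G_0+\sum_j\Omega_j\Big\|_F\le\|G_0-G\|\Big\{\sum_{j\ne k}\operatorname{tr}(\Omega_j\Omega_k)\Big\}^{1/2}.$$

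As $\alpha\to0$, this yields $G=G_0-\sum_j\alpha_j\tilde B_j+O(|\alpha|^2)$, which is their Result 2.

To find the size of $\omega$ we use the following condition.

**(A)** The vectors $(x_{1i},\dots,x_{di})$ are independent and identically distributed, and no coordinate is almost surely constant. Their law has a density $c$ with respect to the product of its marginals, and $L^{-1}\le c\le L$. The knots for covariate $j$ are a symmetric function of $x_{j1},\dots,x_{jn}$.

Condition (A) holds for a density bounded away from zero and infinity on a cube. It also allows discrete or heavy-tailed marginals, and knots at sample quantiles or at every observation. Let $c_{jk}$ be the bivariate analogue of $c$. Let $\phi_{jk}^2$ be the integral of $(c_{jk}-1)^2$ with respect to the product of the two marginals.

**Result 2.** *Assume (A), and let $m_j\ge p_j$ be constants. For all $n\ge2$ and all $d$,*

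$$E\sup\{\omega:\operatorname{tr}(S_j)\le m_j\text{ for all }j\}\le2\sum_{j\ne k}\phi_{jk}^2+\frac Cn\Big(\sum_jm_j\Big)^2,$$

*where the supremum is over $\alpha$ and $C$ depends only on $L$.*

For fixed $d$, dependence between the covariates thus contributes only a bounded amount to the overlap, however flexible the smoothers are.

### 2.1. Approximation of the risk

We measure risk by the conditional mean average squared error,

$$\operatorname{MASE}(\alpha)=n^{-1}\{\sigma^2\operatorname{tr}(G^2)+|(I-G)f|^2\}.$$

The corresponding univariate quantities are

$$b_j=(I-S_j)f_j,\qquad r_j(\alpha_j)=\sigma^2\operatorname{tr}(S_j^2)+|b_j|^2.$$

Stack the $b_j$ into a vector $b$, and let $S=\operatorname{blockdiag}(S_j)$. For a symmetric $nd\times nd$ matrix $T$, define

$$e_T=(I+ST)^{-1}b,\qquad \mathcal R(T)=\sigma^2\operatorname{tr}\big[\{(I+ST)^{-1}S(I+T)\}^2\big]+e_T^T(I+T)e_T.$$

Let $J$ have zero diagonal blocks and identity matrices as off-diagonal blocks. We show in Appendix A.1 that $n\operatorname{MASE}=\mathcal R(J)$.

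The approximation replaces $J$ by the matrix $\Psi$ with zero diagonal blocks and off-diagonal blocks

$$\Psi_{jk}=n^{-1}H\big[c_{jk}(x_{ji},x_{kl})\big]_{i,l}H.$$

A matrix of this kind appears in the analysis of local polynomial backfitting by Opsomer and Ruppert (1997). It does not involve the knots or smoothing parameters, satisfies $\|\Psi\|_F\le dL$, and vanishes for independent covariates. Finally, put

$$\operatorname{AMASE}(\alpha)=\frac1n\Big\{\sigma^2\sum_j\operatorname{tr}(S_j^2)+b^T(I+\Psi)^{-1}b\Big\},\qquad \eta(\alpha)=\|(I-S)\Psi\|_F. \tag{3}$$

**Result 3.** *Assume (A). Let $d$, the $p_j$, $\sigma^2$ and the functions $f_j$ be fixed, with $Ef_j(x_{j1})^2<\infty$. Let $\max_jp_j\le m=o(n^{1/2})$, and define*

$$\mathcal A=\{\alpha\in[0,\infty]^d:\operatorname{tr}(S_j)\le m\text{ for all }j\},\qquad \epsilon_n=\frac{m+\log^3n}{n^{1/2}}.$$

*There is a constant $C$, depending only on $d$ and $L$, such that the following hold.*

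*(a) With probability tending to one, for all $\alpha\in\mathcal A$, the model is identifiable, $\mathcal R(\Psi)$ and (3) are well defined, and*

$$C^{-1}\sum_jr_j\le n\operatorname{MASE}\le C\sum_jr_j.$$

*(b) We have*

$$\sup_{\alpha\in\mathcal A}\Big|\frac{\mathcal R(\Psi)}{n\operatorname{MASE}(\alpha)}-1\Big|=O_P(\epsilon_n).$$

*(c) Uniformly over $\alpha\in\mathcal A$,*

$$\Big|\frac{\operatorname{AMASE}(\alpha)}{\operatorname{MASE}(\alpha)}-1\Big|\le C\eta(\alpha)+O_P(\epsilon_n).$$

If $p_j+K_j\le m$ for all $j$, then $\mathcal A$ is the whole of $[0,\infty]^d$. Otherwise it limits the degrees of freedom, but not the number of knots. For independent covariates, $\mathcal R(\Psi)=\sum_jr_j$, so the risk is asymptotically the sum of the univariate risks throughout $\mathcal A$.

Formula (3) is the counterpart of the quadratic approximation in Result 3 of ACW. The univariate biases $b_j(\alpha_j)$ take the place of terms linear in $\alpha_j$. They interact through a single matrix that is free of $\alpha$. The quantity $\eta$ measures how well the univariate smoothers reproduce the sections of the densities $c_{jk}$. It is small under the following condition.

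**(B)** Each covariate takes values in $[0,1]$, and every subinterval of positive length has positive probability. Each $K_j$ is nonrandom and tends to infinity. With probability tending to one, the gaps between consecutive points of $0,\kappa_{j1},\dots,\kappa_{jK_j},1$ lie between $1/(C_0K_j)$ and $C_0/K_j$, for a constant $C_0$.

Write $\lambda_j=\alpha_j/(nK_j)$.

**Result 4.** *Assume (B) and the conditions of Result 3, with $m\to\infty$.*

*(a) For every $\epsilon>0$ there is a $\lambda_*>0$ such that, with probability tending to one, $\eta(\alpha)\le\epsilon$ whenever $\max_j\lambda_j\le\lambda_*$.*

*(b) Suppose also that each $f_j$ has a continuous, nonvanishing derivative of order $p_j+1$ on a neighbourhood in $[0,1]$ of one of the endpoints. Let $\alpha_j^\circ$ minimize $r_j(\alpha_j)$ subject to $\operatorname{tr}(S_j)\le m$. Then*

$$\frac{\operatorname{MASE}(\alpha^\circ)}{\min_{\alpha\in\mathcal A}\operatorname{MASE}(\alpha)}\to1\quad\text{in probability}.$$

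The optimal smoothing parameters of ACW solve a coupled linear system. In the setting of Result 4(b), the coupling disappears to first order, whatever the density $c$ in (A). The reason is that the bias becomes nearly orthogonal to the fixed functions through which the covariates are related. The boundary condition is related to the boundary effects in smoothing splines found by Rice and Rosenblatt (1983).

### 2.2. Approximation of the degrees of freedom

The degrees of freedom $\operatorname{tr}(G_j)$ are commonly approximated by $\operatorname{tr}(S_j)$. Result 4 of ACW justifies this as $\alpha\to0$. Let $\delta_j=\operatorname{tr}(S_j)-\operatorname{tr}(G_j)$ be the error.

**Result 5.** *(a) In every identifiable model, including those formed from general symmetric $S_j$ with eigenvalues in $[0,1]$,*

$$0\le\operatorname{tr}\{S_j(I-S_j)S_{[-j]}\}\le\delta_j\le\operatorname{tr}(S_jS_{[-j]}),\qquad\sum_j\delta_j\le\omega.$$

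*(b) Under the conditions of Result 3, $\sum_j\delta_j\le C\eta(\alpha)+O_P(\epsilon_n)$ uniformly over $\mathcal A$.*

The inequality $\sum_j\delta_j\ge0$ is a case of the trace inequality of Rotfel'd (1967). The componentwise version shows that the ratio $\operatorname{tr}(G_3)/\operatorname{tr}(S_3)=1.024$ in Table 1 of ACW cannot arise under the definitions used here.

For fixed $d$, Results 2 and 5(a) bound the total error by $O_P(1+m^2/n)$ whenever all $\operatorname{tr}(S_j)\le m$. No restriction on the growth of $m$ is needed.

The term $m^2/n$ is genuine. Suppose that the covariates are independent, each $\alpha_j$ is a symmetric function of its own covariate, and the model is almost surely identifiable. Averaging $S_j$ over permutations of the observations gives $\operatorname{tr}(S_j)H/(n-1)$, and similarly for $S_j^2$. Also

$$\max_{k\ne j}\operatorname{tr}(S_k)\le\operatorname{tr}(S_{[-j]})\le\sum_{k\ne j}\operatorname{tr}(S_k),$$

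by Appendix A.1 and Result 5(a). Conditionally on all the order statistics, we therefore have

$$\frac{\operatorname{tr}(S_j-S_j^2)\max_{k\ne j}\operatorname{tr}(S_k)}{n-1}\le E\delta_j\le\frac{\operatorname{tr}(S_j)\sum_{k\ne j}\operatorname{tr}(S_k)}{n-1}.$$

The two sides have the same order when $d$ is fixed and $\operatorname{tr}(S_j^2)/\operatorname{tr}(S_j)$ is bounded away from one.

## 3. Extensions

### 3.1. Semiparametric models and other penalties

Taking $\alpha_j=\infty$ makes component $j$ a polynomial fit. Such values belong to $\mathcal A$, so Result 3 covers semiparametric models, whether or not the polynomial is correctly specified.

The truncated polynomial basis is needed only for Result 4. Results 2, 3 and 5 use the following properties of $S_j$:

- it is symmetric, annihilates constants and is an equivariant function of covariate $j$;
- its eigenvectors are free of $\alpha_j$, and its eigenvalues are continuous, nonincreasing and lie in $[0,1]$;
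- it has rank at most $p_j$ at $\alpha_j=\infty$, and a unit eigenvalue when the covariate is not constant in the sample.

These results therefore apply equally to smoothing splines, and to B-splines with difference penalties of order at least two on equidistant knots.

### 3.2. Generalized additive models

Let $W$ be the positive diagonal matrix of working weights in a generalized additive model, and centre the columns of $X_j$ by their $W$-weighted means. The degrees of freedom used by ACW are then those of an ordinary additive model with design $W^{1/2}X$. Its univariate smoothers are

$$S_j^W=W^{1/2}X_j(X_j^TWX_j+\alpha_jD_j)^{-1}X_j^TW^{1/2}.$$

Results 1 and 5(a) apply with the overlap $\omega_W=\sum_{j\ne k}\operatorname{tr}(S_j^WS_k^W)$. This is true for any positive weights, including those at convergence of Fisher scoring. For weights that are a fixed function of the covariates, such as the Fisher information at the true predictor, we can also bound the overlap.

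**Result 6.** *Assume (A), and let $W_{ii}=w(x_{1i},\dots,x_{di})$ with $L^{-1}\le w\le L$. Let $m_j\ge p_j$, and let $S_j$ denote the unweighted smoothers. For $n\ge2$,*

$$E\sup\{\omega_W:\operatorname{tr}(S_j)\le m_j\text{ for all }j\}\le C\Big\{d^2+\frac1n\Big(\sum_jm_j\Big)^2\Big\},$$

*where $C$ depends only on $L$.*

## 4. Discussion

Under (A), the risk of a penalized spline additive model with $o(n^{1/2})$ degrees of freedom is determined, to first order, by the univariate smoothers and the bivariate densities. This holds uniformly, from the lightest smoothing in that range to polynomial fits.

Some limitations remain. We do not know whether $m=o(n^{1/2})$ is necessary in Result 3. That result is first order in $n$, so it does not resolve the lower order gain from a small penalty when the knots are fixed. Like the formula of ACW, $\alpha^\circ$ depends on the unknown functions and on $\sigma^2$. For generalized additive models we have treated the degrees of freedom, but not the risk of the nonlinear estimator.

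## Appendix A

We repeatedly use the fact that $\operatorname{tr}(MM')$ is nonnegative and increasing in each argument when both arguments are positive semidefinite.

### A.1. Derivation of Result 1

Put $V_j=S_j^{1/2}$, $V=S^{1/2}$, $\Lambda=I-S$ and $Z=[V_1\cdots V_d]$. For symmetric $T$ with zero diagonal blocks, let $E_T=VTV$ and $N_T=(I+E_T)^{-1}$. The matrix $I+ST$ is invertible exactly when $I+E_T$ is, and then

$$(I+ST)^{-1}V=VN_T,\qquad (I+ST)^{-1}=I-VN_TVT. \tag{4}$$

We omit the subscript when $T=J$. Then

$$\|E\|_F^2=\omega,\qquad Z^TZ=S+E,\qquad N^{-1}=\Lambda+Z^TZ\succeq\Lambda.$$

In particular $N$ is positive definite in an identifiable model.

By (1) and (4), the stacked component fits are $VNZ^TY$. Thus $G=ZNZ^T$, and

$$y^T(I-G)y=\min_\theta\{|y-Z\theta|^2+\theta^T\Lambda\theta\}.$$

This shows that $G\preceq I$. Restricting $\theta$ to block $j$ shows that $G\succeq S_j$.

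Since $\sum_jS_j=ZZ^T$ and $N-I=-N^{1/2}EN^{1/2}$,

$$G-\sum_jS_j=-(ZN^{1/2})E(ZN^{1/2})^T.$$

The first part of (2) follows, because $\|ZN^{1/2}\|^2=\|G\|$.

Next let $v(T)$ be the trace in the definition of $\mathcal R(T)$. By (4),

$$v(T)=\operatorname{tr}[\{N_T(S+E_T)\}^2]=\operatorname{tr}\{(I-N_T\Lambda)^2\}.$$

In particular $v(J)=\operatorname{tr}(G^2)$. Write

$$F_T=N_T-I=-E_TN_T=-E_T+E_T^2N_T,$$

so that $I-N_T\Lambda=S-F_T\Lambda$. The matrix $\Lambda S$ is block diagonal, so $\operatorname{tr}(E_T\Lambda S)=0$. Therefore

$$v(T)-\operatorname{tr}(S^2)=-2\operatorname{tr}(E_T^2N_T\Lambda S)+\operatorname{tr}\{(E_TN_T\Lambda)^2\}. \tag{5}$$

Take $T=J$. The first term on the right is nonpositive. The second is

$$\operatorname{tr}(F\Lambda F\Lambda)\le\operatorname{tr}(FN^{-1}FN^{-1})=\omega.$$

For the lower bound, use $\Lambda S\preceq\Lambda$ and $E^2N=FN^{-1}F$. The right side of (5) is then at least

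$$-2\operatorname{tr}(FN^{-1}F\Lambda)+\operatorname{tr}(F\Lambda F\Lambda)=\operatorname{tr}\{(FZ^TZ)^2\}-\omega\ge-\omega.$$

This proves Result 1.

To verify that $n\operatorname{MASE}=\mathcal R(J)$, apply (1) with $Y=f$. The vectors $f_j-g_j$ satisfy

$$(f_j-g_j)+S_j\sum_{k\ne j}(f_k-g_k)=b_j.$$

They are therefore the blocks of $e_J$. Their sum is $(I-G)f$, whose squared norm is $e_J^T(I+J)e_J$.

### A.2. Derivation of Result 2

In this subsection, constants depend only on $L$. The first lemma concerns weighted random permutations. Switching arguments of the kind used below are standard for dense matchings (Jerrum and Sinclair, 1989). Their connection with matrix scaling is discussed by McCullagh (2012). We prove the estimates that we need directly.

**Lemma 1.** *Let $c=(c_{ab})$ be an $n\times n$ matrix with entries in $[L^{-1},L]$. Let $\pi$ be a random permutation with probability proportional to $\prod_ac_{a\pi(a)}$. Let $\Pi$ be its matrix, and let $P=(p_{ab})=E\Pi$. Let $\Delta^2$ be the sum of the squared deviations from one of the row and column sums of $c/n$. Then $p_{ab}\le C/n$ and, for every matrix $g$,*

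$$\operatorname{var}\Big(\sum_{a,b}g_{ab}\Pi_{ab}\Big)\le\frac{C\|g\|_F^2}{n},\qquad\|P-c/n\|_F^2\le\frac{C(1+\Delta^2)}{n}.$$

*Proof.* A *problem of size $t$* is the analogous random matching of a set of $t$ rows with a set of $t$ columns. Conditioning on one matched pair leaves a problem of size $t-1$. Exchanging the partners of two rows changes the weight by a factor of at least $\theta=L^{-4}$. Hence every pair in a problem of size $t$ is matched with probability between $\theta/t$ and $1/(\theta t)$.

Call two problems *adjacent* if one is obtained from the other by replacing one row or one column. Let $\gamma_t$ be the largest difference in the probability of $\pi(a)=b$ between adjacent problems of size $t$ that both contain $a$ and $b$. Put $\gamma_1=0$.

By symmetry, consider the replacement of a column. Let $\mu_r$ and $\mu'_r$ be the probabilities that row $r$ is matched to the exceptional column in the two problems. Both are at least $\theta/t$, so the total variation distance between $\mu$ and $\mu'$ is at most $1-\theta$.

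Given that this row is $r\ne a$, the event $\pi(a)=b$ has the same probability $q_r$ in both problems. Each $q_r$ is at most $1/\{\theta(t-1)\}$. Any two of them differ by at most $\gamma_{t-1}$, since they come from adjacent problems. Define $q_a$ to be any one of them. The difference to be bounded is

$$\sum_r(\mu_r-\mu'_r)q_r-(\mu_a-\mu'_a)q_a.$$

It follows that

$$\gamma_t\le(1-\theta)\gamma_{t-1}+\frac{1}{\theta^2t(t-1)}.$$

Iterating gives $\gamma_t\le C/t^2$.

Now fix $a\ne a'$ and $b'$. For $b\ne b'$, let $q(b)$ be the conditional probability of $\pi(a')=b'$ given $\pi(a)=b$. These values differ by at most $\gamma_{n-1}$, and $p_{a'b'}=\sum_{b\ne b'}p_{ab}q(b)$. Hence

$$|p_{a'b'}-q(b)|\le\gamma_{n-1}+p_{ab'}q(b)\le C/n^2,$$

and so

$$|\operatorname{cov}(\Pi_{ab},\Pi_{a'b'})|\le C/n^3\qquad(a\ne a',\ b\ne b'). \tag{6}$$

Distinct entries in the same row or column have covariance $O(n^{-2})$, and each variance is $O(n^{-1})$. The absolute row sums of the covariance matrix of the entries of $\Pi$ are therefore at most $C/n$. This gives the variance bound.

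For the mean, put $w_{ab}=np_{ab}/c_{ab}$, which is bounded away from zero and infinity. Exchanging partners shows that, for $a\ne a'$ and $b\ne b'$,

$$\frac{E(\Pi_{ab}\Pi_{a'b'})}{c_{ab}c_{a'b'}}=\frac{E(\Pi_{ab'}\Pi_{a'b})}{c_{ab'}c_{a'b}}.$$

By (6), $w_{ab}w_{a'b'}=w_{ab'}w_{a'b}+O(n^{-1})$. This is trivially true also when $a=a'$ or $b=b'$. Taking $a'=b'=1$ gives

$$w_{ab}=\exp(t_{ab})+O(n^{-1}),\qquad t_{ab}=y_a+z_b,$$

with $t_{ab}$ bounded. We may arrange that $\sum_ay_a=0$. Then $\sum t_{ab}^2=n\tau^2$, where $\tau^2=|y|^2+|z|^2$.

Since $P$ is doubly stochastic, the Cauchy–Schwarz inequality gives

$$\Delta\tau\ge\sum_{a,b}(p_{ab}-c_{ab}/n)t_{ab}\ge\frac1n\sum_{a,b}c_{ab}(e^{t_{ab}}-1)t_{ab}-\frac C{n^2}\sum_{a,b}|t_{ab}|\ge\frac{\tau^2}C-\frac{C\tau}{n^{1/2}}.$$

Thus $\tau\le C(1+\Delta)$. Finally,

$$\|P-c/n\|_F^2\le Cn^{-2}\sum_{a,b}(w_{ab}-1)^2\le C(\tau^2/n+n^{-2}).\qquad\square$$

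Sort each covariate, breaking ties with independent uniform labels. Let $\mathcal F_{jk}$ be generated by the sorted values of covariates $j$ and $k$. Call a matrix $U$ with $n$ rows *marginal for $j$* if $UU^T$, with rows and columns sorted by covariate $j$, is a function of the sorted values of that covariate.

**Lemma 2.** *Assume (A). Let $U$ and $U'$ have centred columns and be marginal for $j$ and $k\ne j$ respectively. Then*

$$E\{\|U^T(I-\Psi_{jk})U'\|_F^2\mid\mathcal F_{jk}\}\le\frac{\xi_{jk}}{n}\|U\|_F^2\|U'\|_F^2,$$

*where $\xi_{jk}$ is $\mathcal F_{jk}$-measurable and $E\xi_{jk}\le C$.*

*Proof.* The norms depend on $U$ only through $UU^T$, and likewise for $U'$. We may therefore assume that the row-sorted versions of $U$ and $U'$ are $\mathcal F_{jk}$-measurable.

Under the product of the marginals, the matching between the two sorted samples is uniform and independent of $\mathcal F_{jk}$. Under the true law, its conditional distribution is therefore that of Lemma 1, with $c_{ab}$ the value of $c_{jk}$ at the $a$th and $b$th sorted values.

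In terms of the sorted matrices, the $(r,s)$ entry of $U^T(I-\Psi_{jk})U'$ is

$$\sum_{a,b}U_{ar}U'_{bs}(\Pi_{ab}-c_{ab}/n).$$

Bound its variance and squared mean by Lemma 1, and sum over $r$ and $s$. This gives the inequality with $\xi_{jk}=C(1+\Delta^2)$.

Given $x_{ji}$, the variables $c_{jk}(x_{ji},x_{kl})$ with $l\ne i$ are independent and bounded, with mean one. The corresponding row sum of $c/n$ thus has mean squared deviation $O(n^{-1})$ from one. The same holds for columns, so $E\Delta^2\le C$. $\square$

Let $R_j$ be the square root of $S_j$ at the smallest $\alpha_j$ for which $\operatorname{tr}(S_j)\le m_j$. It is marginal for $j$, has centred columns and satisfies $\|R_j\|_F^2\le m_j$. For every admissible $\alpha$ we have $S_j\preceq R_j^2$, and hence

$$\operatorname{tr}(S_jS_k)\le\|R_jR_k\|_F^2\le2\|\Psi_{jk}\|_F^2+2\|R_j(I-\Psi_{jk})R_k\|_F^2.$$

Moreover,

$$E\|\Psi_{jk}\|_F^2\le n^{-2}\sum_{i,l}E\{c_{jk}(x_{ji},x_{kl})-1\}^2\le\phi_{jk}^2+L^2/n.$$

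Lemma 2 and summation over $j\ne k$ now give Result 2.

### A.3. Derivation of Result 3

Constants may now depend on $d$ and $L$. The next lemma is a sample version of a familiar inequality for additive functions (cf. Stone, 1985).

**Lemma 3.** *Under (A), $I+\Psi\succeq I/(2L)$ with probability tending to one.*

*Proof.* Consider the array $c(x_{1i_1},\dots,x_{di_d})$. Let $\hat c_j(i)$ be its average over all indices with $i_j=i$. Let $\hat c_{jk}(i,l)$ be its average over all indices with $i_j=i$ and $i_k=l$.

Condition on observations $i$ and $l$. Apart from a fraction $O(n^{-1})$, the terms of $\hat c_{jk}(i,l)$ use distinct further observations and have mean $c_{jk}(x_{ji},x_{kl})$. Changing one further observation changes the average by at most $dL/n$. By the bounded differences inequality (McDiarmid, 1989), a deviation of $n^{-1/4}$ from the conditional mean has probability at most $2\exp\{-2n^{1/2}/(dL)^2\}$. A union bound gives

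$$\max_{i,l}|\hat c_{jk}(i,l)-c_{jk}(x_{ji},x_{kl})|=o_P(1).$$

In the same way, $\max_i|\hat c_j(i)-1|=o_P(1)$.

Let $h$ have centred blocks $h_1,\dots,h_d$. Then

$$L^{-1}|h|^2\le n^{1-d}\sum_{i_1,\dots,i_d}c(x_{1i_1},\dots,x_{di_d})\Big(\sum_jh_{ji_j}\Big)^2=h^T(I+\Psi)h+o_P(1)|h|^2,$$

uniformly in $h$. On the orthogonal complement of such vectors, $\Psi$ vanishes. $\square$

Uniformity in $\alpha$ comes from the following lemma. It combines the dyadic decomposition of the Rademacher–Menshov inequality with a monotonicity property of ordered smoothers, used for example by Bellec and Yang (2019).

**Lemma 4.** *There is a matrix $U_j$, marginal for $j$ and with centred columns, such that $\|U_j\|_F^2=O_P(\log^3n)$ and, for every $\alpha_j$,*

$$b_j=U_ja+z,\qquad |a|^2\le\sigma^2+|b_j|^2,\qquad|z|^2\le(\sigma^2+|b_j|^2)/n$$

*for some vectors $a$ and $z$.*

*Proof.* In the eigenbasis of $S_j$, each coordinate of $b_j$ keeps its sign and is nondecreasing in absolute value as $\alpha_j$ increases. We may therefore parametrize $b_j$ by $\tau=\sigma^2+|b_j|^2$, and

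$$|b_j(\tau)-b_j(\tau')|^2\le|\tau-\tau'|.$$

The range of $\tau$ is an interval $[\tau_0,\tau_1]$ contained in $[\sigma^2,\sigma^2+|f_j|^2]$. Extend $b_j$ as a constant beyond $\tau_1$, and let $q=\lceil\log_2n\rceil$.

For each $t=2^\ell\tau_0\le\tau_1$, $\ell=0,1,\dots$, form the following vectors:

- the vector $b_j(t)$;
- for $i=1,\dots,q$, the increments of $b_j$ over the $2^i$ equal subintervals of $[t,2t]$.

Multiply them by $\{(q+1)/t\}^{1/2}$, and take all the resulting vectors as the columns of $U_j$. Each $t$ contributes at most $(q+1)^2$ to $\|U_j\|_F^2$. There are $O_P(\log n)$ values of $t$, since $|f_j|^2=O_P(n)$.

If $t\le\tau<2t$, then $b_j(\tau)$ is the sum of $b_j(t)$, at most $q$ of the increments, and a remainder of squared norm at most $2^{-q}t$. The corresponding coefficient vector has squared norm at most $t\le\tau$. $\square$

Take $R_j$ as in Appendix A.2 with $m_j=m$. Put

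$$\Gamma=\operatorname{blockdiag}([R_j\ \ U_j]),\qquad\zeta=\|\Gamma^T(J-\Psi)\Gamma\|_F+n^{-1/2}.$$

Lemma 2 and the conditional Markov inequality give $\zeta=O_P(\epsilon_n)=o_P(1)$. Note that $\zeta$ does not depend on $\alpha$.

We work on the event that the conclusion of Lemma 3 holds, that $\zeta$ is below a sufficiently small constant, and that no covariate is constant in the sample. This event has probability tending to one. The rest of the argument is deterministic and applies to every $\alpha\in\mathcal A$.

*Invertibility.* Each $V_j$ is the product of $R_j$ and a contraction that commutes with it. Hence

$$\|E-E_\Psi\|_F\le\zeta. \tag{7}$$

Also,

$$I+E_\Psi=\Lambda+V(I+\Psi)V\succeq I/(2L).$$

It follows that the model is identifiable, and that $\|N\|$, $\|N_\Psi\|$, $\|E\|_F$ and $\|E_\Psi\|_F$ are at most $C$. By (4), $|e_J|$ and $|e_\Psi|$ are at most $C|b|$.

*Variance.* We have $\|N-N_\Psi\|_F=\|N(E_\Psi-E)N_\Psi\|_F\le C\zeta$. Each trace on the right of (5) contains two factors $E_T$ of bounded Frobenius norm, and its other factors have bounded operator norm. Replacing the factors one at a time gives

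$$|v(J)-v(\Psi)|\le C\zeta. \tag{8}$$

*Bias.* Let $s^2=\sigma^2+|b|^2$. By (4), $e_\Psi=b-VN_\Psi V\Psi b$. Lemma 4 therefore gives

$$e_\Psi=\Gamma a+z,\qquad|a|\le Cs,\qquad|z|\le Cs/n^{1/2}.$$

Since $\|J-\Psi\|\le C$, it follows that

$$|V(J-\Psi)e_\Psi|\le C\zeta s,\qquad|e_\Psi^T(J-\Psi)e_\Psi|\le C\zeta s^2.$$

Subtracting the equations that define $e_J$ and $e_\Psi$, and using (4), gives

$$e_J-e_\Psi=-VNV(J-\Psi)e_\Psi.$$

Thus $|e_J-e_\Psi|\le C\zeta s$, and

$$|e_J^T(I+J)e_J-e_\Psi^T(I+\Psi)e_\Psi|\le C\zeta s^2. \tag{9}$$

*Parts (a) and (b).* Since $G\succeq S_j$, $\operatorname{tr}(S_j^2)\ge1$ and $\omega=\|E\|_F^2\le C$, Result 1 gives

$$d^{-1}\operatorname{tr}(S^2)\le v(J)\le C\operatorname{tr}(S^2).$$

By Lemma 3 and $b=(I+S\Psi)e_\Psi$, the quantity $e_\Psi^T(I+\Psi)e_\Psi$ lies between $|b|^2/C$ and $C|b|^2$. As $s^2\le\sum_jr_j$ and $\zeta$ is small, (9) now yields part (a). Then (8) and (9) give

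$$|\mathcal R(J)-\mathcal R(\Psi)|\le C\zeta s^2\le C\zeta\,\mathcal R(J),$$

which is part (b).

*Part (c).* Since $V$ and $\Lambda$ commute, $\|\Lambda E_\Psi\|_F\le\eta\le C$. Since $E_\Psi$ and $N_\Psi$ commute, (5) gives

$$|v(\Psi)-\operatorname{tr}(S^2)|\le2\|E_\Psi N_\Psi\|_F\|E_\Psi\Lambda\|_F+\|N_\Psi\|^2\|E_\Psi\Lambda\|_F^2\le C\eta.$$

Furthermore $(I+\Psi)e_\Psi=b+\Lambda\Psi e_\Psi$, so

$$|e_\Psi^T(I+\Psi)e_\Psi-b^T(I+\Psi)^{-1}b|\le C\eta|b|^2.$$

Hence $|\mathcal R(\Psi)-n\operatorname{AMASE}|\le C\eta s^2$. Parts (a) and (b) complete the proof.

### A.4. Derivation of Result 4

We drop the index $j$ when only one covariate is involved. All bounds hold with probability tending to one. Constants do not depend on $n$, $\alpha$, $\epsilon$, $M$ or $\rho$ unless indicated.

*Step 1: consistency.* Let $h$ be a polynomial of any degree. Taylor's formula expresses it as a polynomial of degree $p$ plus

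$$\frac1{p!}\int_0^1(x-t)_+^p\,h^{(p+1)}(t)\,dt.$$

In the factor $(x-t)_+^p$, replace $t$ by the nearest knot. The resulting spline has uniform error $O(K^{-1})$, and its penalized coefficients are $O(K^{-1})$. Comparing with this spline in the penalized least squares criterion gives

$$|(I-S)Hh|^2\le(Hh)^T(I-S)Hh\le C_hn(K^{-2}+\lambda). \tag{10}$$

Polynomials are dense in $L^2$ of the marginal law, and $I-S$ is a contraction. By (10) and the law of large numbers,

$$|b_j|^2=o_P(n)\quad\text{whenever }\lambda_j\to0. \tag{11}$$

Likewise, approximate $c_{jk}$ by a bivariate polynomial in $L^2$ of the product law. By the law of large numbers for bounded V-statistics, this changes $\Psi_{jk}$ in Frobenius norm by at most the approximation error plus $o_P(1)$. The polynomial is a finite sum of products of univariate polynomials, and (10) applies to each of them. This proves part (a).

*Step 2: a lower bound on the bias.* We claim that for each $M>0$ there is a $\lambda'>0$ such that

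$$|b|\ge Mn^{1/2}\lambda\qquad\text{for all }\lambda\le\lambda'. \tag{12}$$

By reflection, we may suppose that the derivative condition holds at the endpoint $1$.

Suppose that (12) fails at some $\lambda\in(0,\lambda']$. Let $g$ be the spline, with intercept, fitted to the noise-free values of $f$. Its residual vector is $b$. By the normal equations, its penalized coefficients satisfy $\alpha u_k=\sum_ib_i(x_i-\kappa_k)_+^p$. Hence

$$|u_k|\le M(1-\kappa_k)^p/K.$$

For small fixed $\rho$, divide $[1-\rho,1]$ into $2p+3$ equal intervals and keep the $p+2$ alternate ones. Each contains at least $\nu n$ design points, where $\nu>0$ depends on $\rho$. Each therefore contains a design point at which $|f-g|\le M\lambda'\nu^{-1/2}$.

Let $\mathcal D$ be the divided difference of order $p+1$ at these points. It is bounded in absolute value by $C\rho^{-p-1}$ times the largest absolute value of its argument at the points. We have three estimates.

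- By the derivative condition, $|\mathcal Df|\ge a_0>0$ for all small $\rho$.
- The functional $\mathcal D$ annihilates the polynomial part of $g$ and all terms with $\kappa_k\le1-\rho$. At most $C_0\rho K+1$ terms remain, each contributing at most $CM\rho^{p-1}/K$. Thus $|\mathcal Dg|\le CM\rho^p$ once $K\ge1/\rho$.
- By the choice of points, $|\mathcal D(f-g)|\le C\rho^{-p-1}M\lambda'\nu^{-1/2}$.

Choose $\rho$, and then $\lambda'$, so that the last two bounds sum to less than $a_0$. This is a contradiction, and (12) follows.

*Step 3: separation of the risk.* Fix a small $\epsilon>0$, and take $\lambda_*$ from part (a). Let $S^*$ be the value of $S$ when all $\lambda_j=\lambda_*$. The form of the eigenvalues gives

$$\|S_j^*(I-S_j)\|\le\lambda_j/\lambda_*.$$

Apply (12) to each covariate with $M=1/(\epsilon\lambda_*)$. Let $\lambda''$ be the minimum of $\lambda_*$ and the resulting values of $\lambda'$. On the region $\max_j\lambda_j\le\lambda''$,

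$$|S_j^*b_j|\le\frac{\lambda_j}{\lambda_*}|f_j|\le\frac{Cn^{1/2}\lambda_j}{\lambda_*}\le C\epsilon|b_j|.$$

Consequently,

$$|\Psi b|\le\|\Psi(I-S^*)\|\,|b|+\|\Psi\|\,|S^*b|\le C\epsilon|b|.$$

Now $b^T(I+\Psi)^{-1}b=|b|^2-b^T(I+\Psi)^{-1}\Psi b$. Together with Result 3(c) and Result 4(a), this shows that

$$\Big|\frac{n\operatorname{MASE}}{\sum_jr_j}-1\Big|\le C\epsilon \tag{13}$$

throughout the part of $\mathcal A$ that lies in the region.

*Step 4: location of the minimizers.* Outside the region, (12) and the monotonicity of $|b_j|$ give $\sum_jr_j\ge n(M\lambda'')^2$.

On the other hand, the sum of the values $\mu$ in the eigenvalues of $S_j$ is the squared Frobenius norm of the truncated power columns after the polynomials have been projected out. It is therefore at most $nK_j$, and

$$\operatorname{tr}(S_j)\le p_j+1/\lambda_j.$$

The choice $\lambda_j=1/(m-p_j)$ thus belongs to $\mathcal A$. By (11), it gives $\sum_jr_j\le d\sigma^2m+o_P(n)=o_P(n)$.

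By Result 3(a), both $\alpha^\circ$ and any minimizer of MASE over $\mathcal A$ must lie in the region. Then (13) bounds the ratio of their risks by $(1+C\epsilon)/(1-C\epsilon)$. Since $\epsilon$ is arbitrary, part (b) follows.

### A.5. Derivation of Result 5

By Appendix A.1, $\operatorname{tr}(G_j)$ is the trace of the $j$th diagonal block of $NZ^TZ=I-N\Lambda$. With $\Lambda_j=I-S_j$, it follows that

$$\delta_j=\operatorname{tr}\{(N_{jj}-I)\Lambda_j\}.$$

Partitioned inversion gives $N_{jj}=(I-M_j)^{-1}$, where $M_j=V_jS_{[-j]}V_j$ satisfies $0\preceq M_j\preceq S_j$. Thus

$$\delta_j=\operatorname{tr}\{M_j(I-M_j)^{-1}\Lambda_j\}.$$

The inequality $M_j(I-M_j)^{-1}\succeq M_j$ gives the lower bounds in part (a). The inequality $\Lambda_j\preceq I-M_j$ gives $\delta_j\le\operatorname{tr}(M_j)=\operatorname{tr}(S_jS_{[-j]})$.

Summing over $j$, and using $\operatorname{tr}(E\Lambda)=0$ and $\Lambda\preceq N^{-1}$, we obtain

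$$\sum_j\delta_j=\operatorname{tr}(E^2N\Lambda)\le\operatorname{tr}(E^2)=\omega.$$

On the event used in Appendix A.3, (7) shows that the same trace is at most

$$\|\Lambda E\|_F\|EN\|_F\le C(\eta+\zeta).$$

This is part (b).

### A.6. Derivation of Result 6

Let $X_j^+=[1\ \ X_j]$, and let $A_j^+$ be the penalty matrix with the intercept unpenalized. The corresponding unweighted smoother is $S_j^+=S_j+11^T/n$. Since $W\succeq I/L$ and $L\ge1$, for any vector $y$,

$$y^TS_j^Wy\le\max_\beta\{2y^TW^{1/2}X_j^+\beta-\beta^T(X_j^{+T}WX_j^++A_j^+)\beta\}\le L\,y^TW^{1/2}S_j^+W^{1/2}y.$$

Put $Q_j=(R_j^2+11^T/n)^{1/2}$, so that $\|Q_j\|\le1$ and $\|Q_j\|_F^2\le2m_j$. For all admissible $\alpha$,

$$\operatorname{tr}(S_j^WS_k^W)\le L^2\|Q_jWQ_k\|_F^2.$$

Given covariates $j$ and $k$, the weights are independent, with means of the form $\bar w(x_{ji},x_{ki})$. Let $\bar W$ be the diagonal matrix of these means. The conditional expectation of $\|Q_jWQ_k\|_F^2$ is at most

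$$\|Q_j\bar WQ_k\|_F^2+L^2\sum_i(Q_j^2)_{ii}(Q_k^2)_{ii}.$$

Now condition only on $\mathcal F_{jk}$, and apply Lemma 1. Since $p_{ab}\le C/n$, the second term has expectation at most $Cm_jm_k/n$.

In sorted coordinates, the first term is $\|Q_j(\bar w_{ab}\Pi_{ab})Q_k\|_F^2$. The matrix inside the norm has mean $Q_j(\bar w_{ab}p_{ab})Q_k$, whose Frobenius norm is at most $C$. By the variance bound of Lemma 1, the variances of its entries sum to at most $Cm_jm_k/n$. Summation over $j\ne k$ completes the proof.

## References

Aerts, M., Claeskens, G., Wand, M.P., 2002. Some theory for penalized spline generalized additive models. J. Statist. Plann. Inference 103, 455–470.

Bellec, P.C., Yang, D., 2019. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Buja, A., Hastie, T., Tibshirani, R., 1989. Linear smoothers and additive models. Ann. Statist. 17, 453–510.

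Claeskens, G., Krivobokova, T., Opsomer, J.D., 2009. Asymptotic properties of penalized spline estimators. Biometrika 96, 529–544.

Hastie, T.J., Tibshirani, R.J., 1990. Generalized Additive Models. Chapman & Hall, London.

Horowitz, J., Klemelä, J., Mammen, E., 2006. Optimal estimation in additive regression models. Bernoulli 12, 271–298.

Jerrum, M., Sinclair, A., 1989. Approximating the permanent. SIAM J. Comput. 18, 1149–1178.

Mammen, E., Linton, O., Nielsen, J., 1999. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Ann. Statist. 27, 1443–1490.

Marx, B.D., Eilers, P.H.C., 1998. Direct generalized additive modeling with penalized likelihood. Comput. Statist. Data Anal. 28, 193–209.

McCullagh, P., 2012. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.

McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press, Cambridge, pp. 148–188.

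Opsomer, J.D., Ruppert, D., 1997. Fitting a bivariate additive model by local polynomial regression. Ann. Statist. 25, 186–211.

Rice, J., Rosenblatt, M., 1983. Smoothing splines: regression, derivatives and deconvolution. Ann. Statist. 11, 141–156.

Rotfel'd, S.Yu., 1967. Remarks on the singular numbers of a sum of completely continuous operators. Funct. Anal. Appl. 1, 252–253.

Stone, C.J., 1985. Additive regression and other nonparametric models. Ann. Statist. 13, 689–705.

Wand, M.P., 1999. On the optimal amount of smoothing in penalized spline regression. Biometrika 86, 936–940.

Yoshida, T., Naito, K., 2012. Asymptotics for penalized additive B-spline regression. J. Japan Statist. Soc. 42, 81–107.

Yoshida, T., Naito, K., 2014. Asymptotics for penalised splines in generalised additive models. J. Nonparametr. Stat. 26, 269–289.
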